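# Efficient Estimation of High-Dimensional Single-Index Models without a Continuous Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-index model is not identified when all covariates in the index are discrete, so root-$n$ theory assumes a continuous regressor. This paper removes that assumption in high dimensions and determines the exact cost of doing so. The link has Hölder smoothness $\alpha\ge2$, and the results hold for all but a vanishing fraction of the coefficient vectors with a given support. The semiparametric efficiency bound equals the bound for a *known* link, computed from only those observations whose covariate cell has probability below roughly $n^{-1/(2\alpha)}$. An estimator built from $O(\log n)$ convex problems attains this bound and gives valid confidence intervals with $p\gg n$. Under a Gaussian copula with discrete margins there is a sharp threshold. If the entropy of the relevant covariates exceeds $(\log n)/(2\alpha)$, the unknown link costs nothing. Below that level, no root-$n$ consistent estimator exists. For independent covariates in the critical window, the relative efficiency follows the normal distribution function.

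**Keywords:** discrete covariates; efficiency bound; entropy; Gaussian copula; single-index models

## 1 Introduction

The single-index model (Ichimura, 1993) relates a response to $p$ covariates through

$$Y_i=m(X_i^\top\beta)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad i=1,\dots,n,\tag{1.1}$$

where the link $m$ is unknown and $\beta$ is a unit vector. In high-dimensional work, $\beta$ is supported on an unknown set $S$ of size $s$.

Both semiparametric least squares and the average derivative estimator (Härdle and Stoker, 1989) require a continuous covariate in the index. The reason is that, if $X$ has finite support, the map $x\mapsto x^\top b$ is one-to-one on that support for almost every $b$. Every regression function is then a smooth function of $X^\top b$, and $\beta$ is not identified (Bierens and Hartog, 1988; Horowitz, 2009, Chapter 2).

This requirement fits poorly with high-dimensional data, which often consist of dummies and ordinal scores. Liu and Tao make average derivatives feasible for $p\gg n$ by imposing a Gaussian copula, and they obtain inference from a Newton–Raphson step. Their theory needs smooth marginal densities, although their Medicaid application has many discrete controls. For a dummy they propose the method of Horowitz and Härdle (1996), which splits the sample by its value and again relies on continuous covariates.

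We ask whether many discrete covariates can replace a continuous one. Call each value of $X_S$ a *cell*, and let $f$ be the probability mass function of $X_S$. With $\tilde X=(1,X^\top)^\top$, the information about the direction of $\beta$ turns out to be governed by

$$\mathbb E\Big[\mathbb I\big\{f(X_S)\lesssim n^{-1/(2\alpha)}\big\}\,m'(X^\top\beta)^2\,\tilde X\tilde X^\top\Big].\tag{1.2}$$

Without the indicator, this is the information matrix for a known link. Ignorance of the link therefore costs the observations in common cells, and nothing else.

To see why, move $\beta$ by $n^{-1/2}$. A link with $\alpha$ bounded derivatives can undo the effect on one cell with a bump of width $n^{-1/(2\alpha)}$. Cells with much larger probability than this width are so few that each can receive its own bump. Cells with much smaller probability are so numerous that a typical window of this width holds many of them. Their index values then act like a continuous variable.

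The paper makes three contributions. First, we prove the local asymptotic minimax bound associated with (1.2). Unlike the classical bound, it depends on the smoothness of the link. Second, we construct an estimator that attains the bound and supports Wald inference. It needs no density, no monotone link, and no sparsity of a precision matrix or inverse Hessian. Third, for Gaussian copula covariates we show that root-$n$ estimation is decided by the entropy of $X_S$. In particular, of the order of $\log n$ dummies suffice for full efficiency.

**Related Literature.** Work on discrete regressors has mostly concerned identified sets in fixed dimension. See Magnac and Maurin (2008), Khan, Komarova and Nekipelov (2023), and Komarova (2013), who also lets the support of one regressor become dense. High-dimensional inference with an unknown link is available for smooth Gaussian copula designs (Liu and Tao), elliptical designs (Eftekhari et al., 2021) and Gaussian designs (Xu et al., 2026). For discrete designs, linear estimators are approximately valid when $\beta$ is spread out (Ai et al., 2014; Goldstein and Wei, 2019). Their error bounds contain a term that decays only as a power of $s$, which is far from $n^{-1/2}$ when $s\asymp\log n$. To our knowledge, neither root-$n$ inference nor an efficiency bound was available for (1.1) with only discrete covariates.

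We use several known ideas. Most projections of a high-dimensional vector are nearly Gaussian (Diaconis and Freedman, 1984) and have nearly linear conditional means (Hall and Li, 1993; Leeb, 2013). The second fact is proved under a Lebesgue density and fails for discrete vectors. Our Lemma 1 gives a version that holds down to a resolution set by the cell probabilities. It averages Fourier transforms over directions, as in Kaufman (1968). Shao et al. (2010) showed that exact linearity permits known-link efficiency. Shrinking the bandwidth along an iteration follows Hristache et al. (2001).

**Notation.** All distributions may depend on $n$, and statements hold along arbitrary sequences satisfying the assumptions. The numbers $\alpha\ge2$, $K\ge2$ and $\sigma>0$ are fixed. Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. We write $U=X^\top\beta$, $|\cdot|_k$ for vector norms, and $\mathbb R^S$ for the vectors supported on $S$. The average over the data block in use is $\mathbb P_n$, and $\|g\|_n^2=\mathbb P_ng^2$. With $q=\lceil\alpha\rceil-1$, put

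$$\|m\|_\alpha=\sum_{k=1}^q\sup_u|m^{(k)}(u)|+\sup_{u\ne v}\frac{|m^{(q)}(u)-m^{(q)}(v)|}{|u-v|^{\alpha-q}}.$$

**Organization.** Section 2 describes the estimator, Section 3 states the theory, Section 4 gives two examples, and Section 5 concludes. The appendices contain the proofs.

## 2 Semiparametric Estimation and Inference

The only input besides the data is $\alpha$. Set

$$\Lambda=\lceil n^{1/(40\alpha)}\rceil,\qquad \delta_n=(\sqrt n\log n)^{-1/\alpha},\qquad r_\delta=\delta^{\alpha-1/8}.$$

Let $J$ be the largest integer with $\bar\delta_n:=2^J\delta_n\le1/\log\log n$. Reserve $2J+2$ small blocks of $\lceil n/\log^2n\rceil$ observations each. The remaining $n(1-o(1))$ observations form the main block. The map $\mathcal T$ keeps the $\Lambda$ largest coordinates of a vector in absolute value and rescales the result to unit length.

### 2.1 Multi-Scale Estimation

**Step E1. Linear Pilot.** On one small block, minimize $\mathbb P_n(Y-d_0-X^\top d)^2$ over $d_0\in\mathbb R$ and $|d|_1\le\Lambda$. Put $b=\mathcal T(\hat d)$.

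For $\delta=\bar\delta_n,\bar\delta_n/2,\dots,2\delta_n$, carry out the next three steps on two fresh small blocks.

**Step E2(i). Local Slopes.** Let $W=X^\top b$, and cut the line into bins $I=[u_I,u_I+\delta)$. Define

$$\mathbf p_I(u)=\mathbb I\{u\in I\}(1,t,\dots,t^q)^\top,\qquad t=(u-u_I)/\delta.$$

Retain $I$ if the smallest eigenvalue of $\mathbb P_n[\mathbf p_I(W)\mathbf p_I(W)^\top]$ is at least $\delta^{9/8}$ in both blocks. Let $\mathcal K$ be the union of the retained bins. In the first block, regress $Y$ on $\mathbf p_I(W)$ within each retained bin. Let $\hat w$ be the derivative of the fitted polynomial.

**Step E2(ii). Partialling Out.** In the second block, regress $Y$ and each coordinate of $\hat w(W)X$ on $\mathbf p_I(W)$ within each retained bin. Call the residuals $\check Y$ and $\check X$, and set them to zero when $W\notin\mathcal K$. Put $\hat\Psi=\mathbb P_n[\check X\check X^\top]$.

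**Step E2(iii). Update.** Replace $b$ by $\mathcal T(b+\hat d)$, where

$$\hat d\in\arg\min\big\{\mathbb P_n(\check Y-\check X^\top d)^2:\ d^\top b=0,\ |d|_1\le\Lambda r_\delta\big\}.\tag{2.1}$$

### 2.2 One-Step Gauss–Newton Update

**Step I1. Selection.** Put $\hat S=\{j:|b_j|>n^{-1/4}\}$. Restrict $b$ to $\hat S$ and renormalize it.

**Step I2. Final Update.** Run Steps E2(i) and E2(ii) with $\delta=\delta_n$, taking the last small block first and the main block second. Let $\hat d$ minimize $\mathbb P_n(\check Y-\check X^\top d)^2$ over $\mathcal D=\{d\in\mathbb R^{\hat S}:d^\top b=0\}$. The estimator is $\tilde\beta=b+\hat d$.

**Step I3. Standard Error.** For a target $\xi^\top\beta$, let $\hat v\in\mathcal D$ solve $d^\top\hat\Psi\hat v=d^\top\xi$ for all $d\in\mathcal D$. Put

$$\gamma=\check X^\top\hat v,\qquad \hat\sigma_\xi^2=\mathbb P_n\big[\gamma^2(\check Y-\check X^\top\hat d)^2\big].$$

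**Remark 2.1.** The procedure never estimates $f$ or decides which cells are rare. Translating $X$ only moves the origin of the bins, which is arbitrary in our proofs. Centering $X$ below is therefore a normalization.

## 3 Theoretical Results

### 3.1 Asymptotic Normality and the Efficiency Bound

**Assumption 1.** The observations are i.i.d., and:

(i) $\mathbb EX=0$, $\mathbb EXX^\top\succeq K^{-1}\mathbf I$, and $\|v^\top X\|_{\psi_2}\le K|v|_2$ for all $v$.

(ii) For $j\in S$, $|X_j|\le K$, and distinct values of $X_j$ are at least $1/K$ apart.

(iii) With $\rho=\mathbb E|X_S|_2^2/s$, we have $\mathbb E(|X_S|_2^2-\rho s)^6\le Ks^3$.

(iv) $s\to\infty$, $s\le\Lambda$ and $\log p\le\Lambda$.

**Assumption 2.** The link satisfies $\|m\|_\alpha\le K$ and $\mathbb E\,m'(U)\ge1/K$. The error satisfies $\mathbb E[e^{\varepsilon^2/K^2}\mid X]\le2$ and $1/K\le\mathbb E[\varepsilon^2\mid X]\le\sigma^2$.

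To make (1.2) precise, let $\tau_n=n^{-1/(2\alpha)}$ and $\lambda_n=(s\log n)^3$. Define

$$L_-=\{f(X_S)\le\tau_n/\lambda_n\},\qquad L_+=\{f(X_S)\le\tau_n\lambda_n\},\qquad \mathcal I_\pm=\mathbb E[\mathbb I_{L_\pm}m'(U)^2\tilde X\tilde X^\top].$$

**Assumption 3.** $\mathcal I_-\succeq K^{-1}\mathbf I$.

**Remark 3.1.** Covariates outside $S$ may be discrete or continuous. The condition on $\mathbb E\,m'(U)$ is the usual one for average derivatives, and it fixes the sign of $\beta$. Assumption 3 says that the rare cells would be informative if the link were known. Section 3.2 verifies Assumptions 1 and 3 for Gaussian copulas.

Let $\xi\in\mathbb R^S$ be a unit vector such that $a=\xi-(\xi^\top\beta)\beta$ has norm at least $1/K$. Define

$$V_\pm=\sup_{d_0\in\mathbb R,\ d\in\mathbb R^S}\Big\{2a^\top d-\mathbb E\big[\mathbb I_{L_\pm}m'(U)^2(d_0+d^\top X)^2\big]\Big\},\tag{3.1}$$

and define $V_0$ in the same way without the indicator. Under homoskedasticity, $\sigma^2V_0$ is the nonlinear least squares variance for $\xi^\top d/|d|_2$ in the model $m(d_0+X^\top d)$ with $m$ and $S$ known. The variances $\sigma^2V_\pm$ arise when that oracle sees only the observations in $L_\pm$.

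Appendix B.1 constructs a subset $\mathcal B_n$ of the unit sphere of $\mathbb R^S$. It depends only on $n$, $\alpha$, $S$ and the law of $X$. Under Assumption 1, its uniform measure is at least $1-Cs^{-1/10}$.

**Theorem 1** (Asymptotic Normality)**.** *Let Assumptions 1–3 hold, and let the unit vector $\beta\in\mathbb R^S$ lie within distance $n^{-1/3}$ of $\mathcal B_n$. Then $\mathbb P(\hat S=S)\to1$, $|\tilde\beta-\beta|_2=O_p(\sqrt{s/n})$, and*

$$\frac{\sqrt n\,\xi^\top(\tilde\beta-\beta)}{\hat\sigma_\xi}\Rightarrow\mathbb N(0,1),\qquad \hat\sigma_\xi^2\le\sigma^2V_-+o_p(1).$$

**Theorem 2** (Efficiency Bound)**.** *Let Assumption 1 hold, $\beta\in\mathcal B_n$ and $\|m\|_\alpha\le K$. Let $\varepsilon\sim\mathbb N(0,\sigma^2)$ be independent of $X$. In each case below there is a path $(\beta_t,m_t)$, $t\in\mathbb R$, equal to $(\beta,m)$ at $t=0$. For fixed $t$, $\beta_t$ is a unit vector in $\mathbb R^S$, $|\beta_t-\beta|_2=O(n^{-1/2})$, and $\|m_t\|_\alpha\le\|m\|_\alpha+o(1)$. The bounds hold for every estimator $\hat\theta$, even one that knows $S$ and the law of $X$.*

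*(a) Under Assumption 3, for every bounded, continuous, nondecreasing $\ell\ge0$,*

$$\sup_{F\subset\mathbb R\ \mathrm{finite}}\ \liminf_{n}\ \max_{t\in F}\ \mathbb E_t\,\ell\Big(\frac{\sqrt n\,|\hat\theta-\xi^\top\beta_t|}{\sigma\sqrt{V_+}}\Big)\ \ge\ \mathbb E\,\ell(|\mathbb N(0,1)|).$$

*(b) If $\mathbb P(L_+)\to0$, then for every $M>0$,*

$$\liminf_n\ \max_{t\in\{0,3M\}}\mathbb P_t\big(\sqrt n\,|\hat\theta-\xi^\top\beta_t|\ge M\big)\ge\tfrac12 .$$

**Corollary 1** (Exact Bound)**.** *In the setting of Theorem 2(a), suppose that Assumption 2 holds and $\mathbb P(L_+\setminus L_-)\to0$. Then $V_--V_+\to0$, and $\hat\theta=\xi^\top\tilde\beta$ attains equality in Theorem 2(a).*

**Remark 3.2.** The model remains unidentified at each $n$. Theorem 1 implies that the ambiguity left by bounded smoothness is negligible next to the sampling error. An exceptional set of coefficients is unavoidable, as Section 4.2 shows. Ours also contains the vectors with very small nonzero coordinates, so we claim no uniformity over those.

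### 3.2 Gaussian Copula Covariates

**Assumption 4.** $X_j=g_j(Z_j)$ with $g_j$ nondecreasing and $Z\sim\mathbb N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with eigenvalues in $[1/K,K]$. Each $X_j$ is centered, with variance at least $1/K$ and $\|X_j\|_{\psi_2}\le K$. Parts (ii) and (iv) of Assumption 1 hold.

This is the design of Liu and Tao with discrete margins on $S$ and without sparsity of $\Sigma^{-1}$. Let $H=-\mathbb E\log f(X_S)$ be the entropy of the relevant covariates.

**Theorem 3** (Entropy Threshold)**.** *Let Assumptions 2 and 4 hold and $\beta\in\mathcal B_n$. Put $D_n=H-(\log n)/(2\alpha)$.*

*(a) If $D_n/\sqrt s\to+\infty$, the conclusions of Theorem 1 hold with $V_-=V_0+o(1)$. Thus $\tilde\beta$ attains the known-link variance.*

*(b) If $D_n/\sqrt s\to-\infty$, then $\mathbb P(L_+)\to0$. By Theorem 2(b), root-$n$ estimation is impossible.*

*(c) Suppose that $\Sigma=\mathbf I$, that $B_n^2:=\operatorname{Var}\log f(X_S)\ge cs$, and that $D_n/B_n\to z\in\mathbb R$. Then Assumption 3 holds for some $K$, and $\mathbb P(L_+\setminus L_-)\to0$. For the target $\beta_j$ with $j\in S$,*

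$$V_\pm=\frac{1+o(1)}{\Phi(z)\operatorname{Var}(X_j)\,\mathbb E[m'(U)^2]},\qquad \frac{V_0}{V_\pm}\to\Phi(z).$$

## 4 Examples

### 4.1 Independent Dummies

Let the covariates be i.i.d. Bernoulli$(\theta)$, and let $h(\theta)$ be the entropy of one of them. For $\theta\ne1/2$, Theorem 3 gives the efficiency relative to a known link as

$$\Phi\left(\frac{s\,h(\theta)-(\log n)/(2\alpha)}{\sqrt{s\theta(1-\theta)}\ \big|\log\{\theta/(1-\theta)\}\big|}\right)+o(1).$$

For fair coins, $f\equiv2^{-s}$ and the transition is abrupt. There is full efficiency if $2^s\ge\lambda_nn^{1/(2\alpha)}$, and no root-$n$ estimator if $2^s<n^{1/(2\alpha)}/\lambda_n$. For $\alpha=2$, the threshold is $\frac14\log_2n+O(\log\log n)$ dummies.

### 4.2 An Exceptional Coefficient Vector

Let the $X_j$ be independent uniform signs, and let $\beta_S=(\frac12,1,\dots,1)^\top/\kappa$ with $\kappa=\sqrt{s-3/4}$. Then $X_1=(-1)^{s-1}\sin(\pi\kappa U)$, so

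$$X^\top(\beta+t\mathbf e_1)=U+(-1)^{s-1}t\sin(\pi\kappa U).$$

The left side has a linear link. The right side has index $\beta$ and a link of norm at most $1+Cts^{\alpha/2}$. Hence two directions at distance of order $s^{-\alpha/2}$ are observationally equivalent. Root-$n$ estimation at this $\beta$ requires $s\gtrsim n^{1/\alpha}$, compared with $s\asymp\log n$ at a typical $\beta$.

## 5 Conclusion

For typical coefficients, enough entropy in the covariates replaces a continuous regressor. The efficiency bound is that of a known link restricted to the rare cells, and convex optimization attains it. The results are asymptotic: near the threshold $s\asymp\log n$, so our error terms vanish slowly. Adaptation to unknown $\alpha$ and the exact rate below the threshold remain open.

## References

Ai, A., Lapanowski, A., Plan, Y., and Vershynin, R. (2014). One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications*, 441:222–239.

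Bierens, H. J. and Hartog, J. (1988). Non-linear regression with discrete explanatory variables, with an application to the earnings function. *Journal of Econometrics*, 38:269–299.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12:793–815.

Eftekhari, H., Banerjee, M., and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research*, 22.

Goldstein, L. and Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Information and Inference*, 8:125–159.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics*, 21:867–889.

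Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*, 84:986–995.

Horowitz, J. L. (2009). *Semiparametric and Nonparametric Methods in Econometrics*. Springer.

Horowitz, J. L. and Härdle, W. (1996). Direct semiparametric estimation of single-index models with discrete covariates. *Journal of the American Statistical Association*, 91:1632–1640.

Hristache, M., Juditsky, A., and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*, 29:595–623.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, 58:71–120.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15:153–155.

Khan, S., Komarova, T., and Nekipelov, D. (2023). Sharp and robust estimation of partially identified discrete response models. arXiv:2310.02414.

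Komarova, T. (2013). Binary choice models with discrete regressors: identification and misspecification. *Journal of Econometrics*, 177:14–33.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Annals of Statistics*, 41:464–483.

Liu, R. and Tao, J. Estimation and inference of semiparametric single-index models with high-dimensional covariates. Working paper, Emory University and University of Washington.

Magnac, T. and Maurin, E. (2008). Partial identification in monotone binary models: discrete regressors and interval data. *Review of Economic Studies*, 75:835–864.

Shao, Y., Cook, R. D., and Weisberg, S. (2010). The linearity condition and adaptive estimation in single-index regressions. arXiv:1001.4802.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xu, J., Jia, Y., Chen, Y., and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

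## Appendix A: Proofs of Main Results

The proofs use Lemmas 1–4 of Appendix B and Proposition 1 of Appendix C. Throughout, $N\sim\mathbb N(0,\rho)$, where $1/K\le\rho\le K^2$. The bound $\|m\|_\alpha\le K$ makes $m'$ bounded by $K$ and $K$-Lipschitz. Put

$$\mathcal V=\{v:|v|_2\le1,\ |v|_1\le\Lambda^2\},\qquad Q(v)=\min_{d_0,d_1}\mathbb E\big[\mathbb I_{L_-}m'(U)^2(v^\top X+d_0+d_1U)^2\big].$$

Assumption 3 gives

$$Q(v)\ge K^{-1}\{|v|_2^2-(v^\top\beta)^2\},\qquad \mathbb P(L_-)\ge K^{-3}.\tag{A.1}$$

There are at most $e^{Cs}$ cells, so the second inequality forces $s\ge c\log n$.

**Proof of Theorem 1.** Since $s\le\Lambda$, we have $|\mathcal T(x)-\beta|_2\le4|x-\beta|_2$ for every $x\ne0$. In Steps 1–3 we intersect $O(\log n)$ events, each of probability $1-O(1/n)$.

*Step 1: the pilot.* Let $\kappa=\mathbb E[Um(U)]/\mathbb EU^2$, so $|\kappa|\le K$. Apply Lemma 1 on the whole sample space, clipping the argument of unbounded test functions at $\pm\log s$. Together with Stein's identity, this gives

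$$\kappa=\mathbb E[Nm(N)]/\rho+o(1)=\mathbb E\,m'(N)+o(1)=\mathbb E\,m'(U)+o(1)\ge1/(2K).$$

The function $k(u)=m(u)-\mathbb E\,m(U)-\kappa u$ satisfies $\mathbb E\,k(U)=\mathbb E[Uk(U)]=0$. With $R$ from Lemma 1,

$$|\mathbb E[Xk(U)]|_2=|\mathbb E[Rk(U)]|_2\le Cs^{-1/13}.$$

The vector $\kappa\beta$ is feasible in Step E1. Hence $\Delta=\hat d-\kappa\beta$ has $|\Delta|_1\le2\Lambda$ and satisfies

$$\Delta^\top\widehat{\operatorname{Cov}}(X)\Delta\le2\Delta^\top\widehat{\operatorname{Cov}}(X,k(U)+\varepsilon).$$

By (B.5), $|\Delta|_2^2\le Cs^{-1/13}|\Delta|_2+C\Lambda^5n^{-1/2}$. Therefore $|b-\beta|_2\le C(\log n)^{-1/13}\le r_{\bar\delta_n}$.

*Step 2: contraction.* Suppose that $|b-\beta|_2\le r_\delta$, and let $d^*=\beta-(b^\top\beta)b$. This vector is orthogonal to $b$, has at most $2\Lambda$ nonzero coordinates, and has norm at most $r_\delta$. It is thus feasible in (2.1). Also,

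$$|b+d^*-\beta|_2=|b-\beta|_2^2/2.\tag{A.2}$$

Put $\Delta=\hat d-d^*$, so $|\Delta|_1\le2\Lambda r_\delta$. Conditionally on the covariates and the earlier blocks, $\check X$ is fixed, and $\mathbb P_n\check X_j^2\le C$ by Lemma 4. A sub-Gaussian union bound gives $|\mathbb P_n[\check X\varepsilon]|_\infty\le\Lambda n^{-1/2}$. With the remainder $\varrho$ of Lemma 4, optimality of $\hat d$ yields

$$\Delta^\top\hat\Psi\Delta\le2\,\mathbb P_n[\Delta^\top\check X(\varrho+\varepsilon)]\le C\delta^\alpha(\Delta^\top\hat\Psi\Delta)^{1/2}+4\Lambda^2r_\delta n^{-1/2}.$$

Either $|\Delta|_2\le2r_\delta/\Lambda$ or $\Delta/|\Delta|_2\in\mathcal V$. In the second case, Lemma 4, (A.1) and $\Delta^\top b=0$ give

$$|\Delta|_2^2\le C\big(\delta^{2\alpha}+\Lambda^2r_\delta n^{-1/2}\big).$$

Since $r_\delta\ge n^{-1/2+1/(16\alpha)}/\log n$ and $\Lambda^2\le Cn^{1/(20\alpha)}$, both cases give $|\Delta|_2=o(r_\delta)$, uniformly in $\delta$. By (A.2), the new $b$ is within $r_{\delta/2}$ of $\beta$. By induction, the last iterate is within $r_{\delta_n}\le n^{-15/32}$ of $\beta$.

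*Step 3: selection.* The definition of $\mathcal B_n$ gives $\min_{j\in S}|\beta_j|\ge s^{-2}-n^{-1/3}\ge cn^{-1/40}$. Hence $\hat S=S$. Restricting and renormalizing $b$ does not decrease $b^\top\beta$, so $|b-\beta|_2\le r_{\delta_n}$ still holds.

*Step 4: expansion.* The unit vectors of $\mathcal D$ lie in $\mathcal V$. By Lemma 4 and (A.1), the form $\hat\Psi$ has eigenvalues in $[c,C]$ on $\mathcal D$. The normal equations, (A.2) and $\|\varrho\|_n\le C\delta_n^\alpha=o(n^{-1/2})$ give

$$|\hat d-d^*|_2=O_p(\sqrt{s/n}),\qquad \xi^\top(\tilde\beta-\beta)=\mathbb P_n[\gamma\varepsilon]+o_p(n^{-1/2}).$$

The first bound and (A.2) give the stated rate. Next,

$$\mathbb P_n\gamma^2=\sup_{d\in\mathcal D}\{2\xi^\top d-d^\top\hat\Psi d\},$$

and the maximizer $\hat v$ is bounded. For bounded $d\in\mathcal D$ we have $\xi^\top d=a^\top d+o(1)$. Therefore

$$c\le\mathbb P_n\gamma^2\le\sup_{d\in\mathbb R^S}\{2a^\top d-Q(d)\}+o(1)=V_-+o(1).$$

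The lower bound uses $|a|_2\ge1/K$, and the equality uses $a^\top\beta=0$.

*Step 5: normality and the standard error.* The variable $\hat w(W)X^\top\hat v$ is at most $C\sqrt s$ in absolute value and has bounded empirical norm. By the retention rule, its fitted polynomial on a retained bin is bounded by $C\delta_n^{-9/16}$. Hence

$$\max_i\gamma_i^2\le C(s+\delta_n^{-9/8})\le n^{1/3}.$$

Put $\sigma_\xi^2=\mathbb P_n[\gamma^2\,\mathbb E(\varepsilon^2\mid X)]$, which lies between $c$ and $\sigma^2V_-+o(1)$. Condition on the covariates and the earlier blocks. Lyapunov's theorem gives $\sqrt n\,\mathbb P_n[\gamma\varepsilon]/\sigma_\xi\Rightarrow\mathbb N(0,1)$. Chebyshev's inequality gives $\mathbb P_n[\gamma^2\varepsilon^2]=\sigma_\xi^2+o_p(1)$.

Let $\Pi$ be the empirical projection onto the bin polynomials. Its rank is at most $(q+1)\delta_n^{-9/8}$, because each retained bin has mass at least $\delta_n^{9/8}$. On retained observations,

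$$\check Y-\check X^\top\hat d-\varepsilon=-\Pi\varepsilon+(\varrho-\Pi\varrho)-\check X^\top(\hat d-d^*).$$

The right side has squared empirical norm $O_p(n^{-2/3})$. Since $\max_i\gamma_i^2\le n^{1/3}$, we conclude that $\hat\sigma_\xi^2=\sigma_\xi^2+o_p(1)$. □

**Proof of Theorem 2.** We use the width $\eta_n$ and the terms *common* and *crowded* from Appendix B.1, and we view cells as elements of $\mathbb R^S$. Take bounded sequences $d_0\in\mathbb R$ and $d\in\mathbb R^S$, and fix $t$. Put

$$w=\beta+td/\sqrt n,\qquad \beta_t=w/|w|_2,\qquad \bar m(u)=m(|w|_2u+td_0/\sqrt n).$$

Then $\bar m(x^\top\beta_t)=m\big(x^\top\beta+t(d_0+d^\top x)/\sqrt n\big)$ and $\|\bar m\|_\alpha=\|m\|_\alpha+o(1)$. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. Define

$$m_t(u)=\bar m(u)+\sum_{x\text{ common, not crowded}}\big\{m(x^\top\beta)-\bar m(x^\top\beta_t)\big\}\,\psi\Big(\frac{u-x^\top\beta_t}{\eta_n}\Big).$$

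Every cell satisfies $|x^\top(\beta_t-\beta)|\le C\sqrt{s/n}=o(\eta_n)$. Hence the bumps have disjoint supports, and no bump reaches an uncrowded cell other than its own. Their heights are at most $C\sqrt{s/n}$, so their sum has Hölder norm at most $C\sqrt{s/n}\,\eta_n^{-\alpha}=o(1)$. Thus $\|m_t\|_\alpha\le\|m\|_\alpha+o(1)$.

Let $\Delta_t=\sqrt n\{m_t(X^\top\beta_t)-m(U)\}$. There are three kinds of cells.

- On uncrowded common cells, $\Delta_t=0$.
- On the other uncrowded cells, $\Delta_t=t\,m'(U)(d_0+d^\top X)+O(s/\sqrt n)$.
- On crowded cells, $|\Delta_t|\le C\sqrt s$, and these cells have total probability at most $s^{-3/2}$.

With $\varphi=\mathbb I_{L_+}m'(U)(d_0+d^\top X)$, it follows that

$$\mathbb E(\Delta_t-t\varphi)^2\to0,\qquad \sqrt n\,\xi^\top(\beta_t-\beta)=t\,a^\top d+o(1).\tag{A.3}$$

(a) Let $(d_0,d)$ be $\sigma/\sqrt{V_+}$ times the maximizer in (3.1). It is bounded by Assumption 3, and it gives $\mathbb E\varphi^2=\sigma^2$ and $a^\top d=\sigma\sqrt{V_+}$. By (A.3) and $\mathbb E\varphi^4\le C$, the log-likelihood ratio of $t$ against $0$ equals

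$$\frac{t}{\sigma^2\sqrt n}\sum_{i=1}^n\varphi_i\varepsilon_i-\frac{t^2}{2}+o_p(1),$$

and the coefficient of $t$ converges to $\mathbb N(0,1)$. The experiments are therefore locally asymptotically normal with unit information. The normalized target $\sqrt n\,\xi^\top(\beta_t-\beta)/(\sigma\sqrt{V_+})$ converges to $t$. In this situation the local asymptotic minimax theorem bounds the risk below by $\mathbb E\,\ell(|\mathbb N(0,1)|)$, in the form stated (van der Vaart and Wellner, 1996, Theorem 3.11.5).

(b) Take $d_0=0$ and $d=a/|a|_2^2$. Then $\mathbb E\varphi^2\le C\,\mathbb P(L_+)^{1/2}\to0$. The Kullback–Leibler divergence between the samples at $t=0$ and $t=3M$ is $\mathbb E\Delta_t^2/(2\sigma^2)\to0$. The targets differ by $(3M+o(1))/\sqrt n$, so the two error probabilities sum to at least $1-o(1)$. □

**Proof of Corollary 1.** The Cauchy–Schwarz inequality gives $\|\mathcal I_+-\mathcal I_-\|_{\rm op}\le C\,\mathbb P(L_+\setminus L_-)^{1/2}$. With Assumption 3, this yields $V_--V_+\to0$. In the construction above, $m_t'(x^\top\beta_t)-m'(x^\top\beta)\to0$ uniformly over cells. Hence $(\beta_t,m_t)$ satisfies the hypotheses of Theorem 1 with $2K$ in place of $K$, and with the same $V_-$ up to $o(1)$. Theorem 1 bounds the limiting risk at each $t$ by $\mathbb E\,\ell(|\mathbb N(0,1)|)$. □

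**Proof of Theorem 3.** Proposition 1 gives Assumption 1 and $-\log f(X_S)=H+O_p(\sqrt s)$.

(a), (b) If $H\le(\log n)/(4\alpha)$, then $|D_n|\ge c\max(\log n,\sqrt s)$. Otherwise $H\le Cs$ forces $s\ge c\log n$. In both cases $\log\lambda_n=o(|D_n|)$. Hence $\mathbb P(L_-)\to1$ in (a), and $\mathbb P(L_+)\to0$ in (b). In (a), Proposition 1 also gives Assumption 3, and $V_--V_0\to0$ follows as in Corollary 1.

(c) Here $B_n\le C\sqrt s$ and $D_n=O(B_n)$, so $s\ge c\log n$ and $\log\lambda_n=o(B_n)$. The variable $\log f(X_S)$ is a sum of $s$ independent terms with bounded third absolute moments. Lyapunov's theorem gives $\mathbb P(L_\pm)\to\Phi(z)$, and Proposition 1 gives Assumption 3.

Put $\chi=\mathbb I_{L_-}m'(U)^2$, and let $\chi^{(j)}$ be its value after $X_j$ is resampled. By (C.1), $\mathbb E(\chi-\chi^{(j)})^2\to0$. Since $X_j$ is centered and independent of $(\chi^{(j)},X_{-j})$,

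$$\mathcal I_-\mathbf e_j=\mathbb E[\chi^{(j)}\tilde XX_j]+o(1)=\mathbb E[\chi]\operatorname{Var}(X_j)\,\mathbf e_j+o(1)$$

in Euclidean norm. Also $a=\mathbf e_j+o(1)$, because $|\beta_j|\le s^{-1/4}$. Hence $V_-=1/\{\mathbb E[\chi]\operatorname{Var}(X_j)\}+o(1)$. Lemma 1, used for both of its events, gives $\mathbb E\chi=\Phi(z)\,\mathbb E[m'(U)^2]+o(1)$. The same computation without the indicator evaluates $V_0$. □

## Appendix B: Technical Proofs Related to Results in Section 3.1

### B.1 Typical Coefficient Vectors

We consider two pairs $(A,\Omega)$: the whole sample space with $\Omega=1$, and $L_-$ with $\Omega=\tau_n^{-1}\log n$.

**Lemma 1** (Linearity at Fine Resolution)**.** *Under Assumption 1 there is a set $\mathcal B_n^\circ$ of unit vectors in $\mathbb R^S$, of measure at least $1-Cs^{-1/10}$, with the following property. Let the unit vector $\beta\in\mathbb R^S$ lie within $n^{-1/3}$ of $\mathcal B_n^\circ$. Let $(A,\Omega)$ be either pair, with $\mathbb P(A)$ bounded away from zero. Then there are $\mu,\nu\in\mathbb R^p$ of bounded Euclidean norm such that $R=X-\mu-\nu U$ satisfies*

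$$\big|\mathbb E[h(U)\mid A]-\mathbb E\,h(N)\big|+\big|\mathbb E[R\,h(U)\mid A]\big|_2\le Cs^{-1/12}$$

*for every $\Omega$-Lipschitz function $h$ with $|h|\le1$.*

*Proof. Step 1: moments.* Assumption 1(i) implies, for every scalar variable $G$ and event $E$,

$$|\mathbb E[\tilde XG]|_2\le C\|G\|_{L^2},\qquad |\mathbb E[X\mid E]|_2^2\le C\log\{2/\mathbb P(E)\}.\tag{B.1}$$

Let $\zeta=\mathbb E[\tilde X\mid X_S]$. Then $\mathbb E\zeta\zeta^\top\preceq C\mathbf I$, and (B.1) gives $\mathbb E|\zeta|_2^2\le C(1+H)\le Cs$, whatever the value of $p$. Let a star denote an independent copy. Conditioning on the copy gives

$$\mathbb E(\zeta^\top\zeta^*)^2\le Cs,\qquad \mathbb E(X_S^\top X_S^*)^6\le Cs^3.$$

Combining the second bound with Assumption 1(iii) and Markov's inequality,

$$\mathbb P\big(|X_S-X_S^*|_2^2<\rho s\big)\le Cs^{-3}.\tag{B.2}$$

In particular $\max_xf(x)\le Cs^{-3/2}$. For both pairs, therefore, $\Omega f(X_S)\le Cs^{-3/2}$ on $A$.

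Let $g\sim\mathbb N(0,\mathbf I_s/s)$ and $U_g=g^\top X_S$. We write $\mathbb E_g$ for expectation over $g$, and $\mathbb E$ for expectation over the covariates. Put $T=s^{1/10}$ and

$$M(\omega)=\mathbb E[\mathbb I_A\tilde Xe^{i\omega U_g}],\qquad D(\omega)=M(\omega)-e^{-\rho\omega^2/2}\,\mathbb E[\mathbb I_A\tilde X(1+i\omega U_g)].$$

In these expectations $\tilde X$ may be replaced by $\zeta$.

*Step 2: low frequencies.* Write

$$e^{i\omega U_g}=e^{-\omega^2|X_S|_2^2/(2s)}(1+i\omega U_g)+\vartheta.$$

The first term is the projection of the left side onto affine functions of $g$. With $y=\omega^2X_S^\top X_S^*/s$, we therefore have

$$\big|\mathbb E_g[\vartheta\overline{\vartheta^*}]\big|=e^{-\omega^2(|X_S|_2^2+|X_S^*|_2^2)/(2s)}(e^y-1-y)\le y^2/2 .$$

By Step 1 and the Cauchy–Schwarz inequality,

$$\mathbb E_g|\mathbb E[\mathbb I_A\zeta\vartheta]|_2^2\le\mathbb E[|\zeta^\top\zeta^*|\,y^2]\le C\omega^4s^{-1/2}.$$

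By (B.1) and Assumption 1(iii), replacing $|X_S|_2^2/s$ by $\rho$ in the affine term costs at most $C(1+\omega^6)/s$ in mean square. Hence

$$\mathbb E_g\int_{|\omega|\le\log s}|D(\omega)|_2^2\,d\omega\le Cs^{-1/2}\log^7s .$$

*Step 3: high frequencies.* We have

$$\mathbb E_g|M(\omega)|_2^2\le\mathbb E\big[\mathbb I_A|\zeta^\top\zeta^*|\,e^{-\omega^2|X_S-X_S^*|_2^2/(2s)}\big].$$

Integrate over $\log s\le|\omega|\le T\Omega$, and split the pairs $(X_S,X_S^*)$ into three groups.

- Equal pairs contribute at most $2T\Omega\,\mathbb E[\mathbb I_Af(X_S)|\zeta|_2^2]\le Cs^{-2/5}$.
- Distinct pairs are at least $1/K$ apart, so their Gaussian integral is at most $C\sqrt s$. Those in the event of (B.2) contribute at most $C\sqrt s\cdot\sqrt s\cdot s^{-3/2}$, by the Cauchy–Schwarz inequality.
- The remaining pairs contribute at most $C\sqrt s\,e^{-c\log^2s}$.

The second term of $D$ contributes at most $Ce^{-c\log^2s}$ on this range. Thus $\mathbb E_g\int_{|\omega|\le T\Omega}|D|_2^2\le Cs^{-2/5}$.

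The variables $|g|_2-1$ and $\mathbb E[\mathbb I_AU_g]$ have second moments $O(1/s)$. By Markov's inequality, with probability at least $1-Cs^{-1/10}$, both pairs $(A,\Omega)$ satisfy

$$\int_{|\omega|\le T\Omega}|D|_2^2\,d\omega\le s^{-3/10},\qquad \big||g|_2-1\big|+\big|\mathbb E[\mathbb I_AU_g]\big|\le s^{-1/4}.\tag{B.3}$$

Let $\mathcal B_n^\circ$ consist of the directions $g/|g|_2$ of such vectors.

*Step 4: inversion.* Let $h$ be $2\Omega$-Lipschitz with $|h|\le1$. Multiply it by a 1-Lipschitz cutoff that equals one on $[-T,T]$ and vanishes outside $[-T-1,T+1]$. Convolve the product with a probability density whose Fourier transform is supported in $[-T\Omega,T\Omega]$ and whose first absolute moment is at most $C/(T\Omega)$. The result $h_1$ satisfies $|h_1|\le1$, $\int h_1^2\le CT$, and $|h-h_1|\le C/T$ on $[-T,T]$.

Apply Fourier inversion and Plancherel's identity to $h_1$, using $\mathbb E[Ne^{i\omega N}]=i\rho\omega e^{-\rho\omega^2/2}$. Bound the contribution of $h-h_1$ by (B.1). This gives

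$$\Big|\mathbb E[\mathbb I_A\tilde Xh(U_g)]-\mathbb E[\mathbb I_A\tilde X]\,\mathbb E\,h(N)-\mathbb E[\mathbb I_A\tilde XU_g]\,\frac{\mathbb E[Nh(N)]}\rho\Big|_2\le\frac CT+C\sqrt T\,s^{-3/20}\le Cs^{-1/10}.\tag{B.4}$$

For $\Omega$-Lipschitz $h$, the bound (B.4) persists with $U$ in place of $U_g$. Indeed, rescaling by $|g|_2$ changes the Gaussian expectations by $O(s^{-1/4})$. Moving the direction by $n^{-1/3}$ changes the other terms by $O(\Omega n^{-1/3})=o(s^{-1/10})$.

The first coordinate of (B.4), with (B.3), gives $\mathbb E[h(U)\mid A]=\mathbb E\,h(N)+O(s^{-1/10})$. Apply this to $uh(u)$ with the factor $u$ clipped at $\pm\log s$. It follows that

$$\mathbb E[Uh(U)\mid A]=\mathbb E[Nh(N)]+O(s^{-1/10}\log s).$$

The other coordinates of (B.4) now prove the lemma, with $\mu=\mathbb E[X\mid A]$ and $\nu=\mathbb E[XU\mid A]/\rho$. □

We now define $\mathcal B_n$. Put $\eta_n=(s\log n/\sqrt n)^{1/\alpha}$. A cell $x$ is *common* if $f(x)>\tau_n\lambda_n$. It is *crowded* if $|\beta^\top(x-x^*)|\le2\eta_n$ for some common cell $x^*\ne x$. Let $\mathcal B_n$ consist of those $\beta\in\mathcal B_n^\circ$ for which

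$$s^{-2}\le|\beta_j|\le s^{-1/4}\quad(j\in S),\qquad \mathbb P(X_S\text{ is crowded})\le s^{-3/2}.$$

For uniform $\beta$, the variable $\beta^\top w$ has density at most $C\sqrt s/|w|_2$, and $\mathbb E\beta_j^8\le Cs^{-4}$. So the first condition fails on a set of measure $O(s^{-1/2})$. There are at most $1/(\tau_n\lambda_n)$ common cells. Hence the probability of the crowded cells, averaged over $\beta$, is at most $C\sqrt s\,\eta_n/(\tau_n\lambda_n)\le Cs^{-2}$. By Markov's inequality, the second condition also fails on a set of measure $O(s^{-1/2})$.

### B.2 Bounds for the Gauss–Newton Step

Assume the hypotheses of Theorem 1. Write $L=L_-$ and $\pi_n=\mathbb P(L)$, and take $\Omega,\mu,\nu,R$ from Lemma 1 with $A=L$.

Consider at most $(np)^C$ variables $G$, each a bounded variable times a product of at most four variables of bounded $\psi_2$ norm. Truncate each factor at $C\sqrt{\log(np)}$ and apply Hoeffding's inequality. On any one block, with probability $1-O(1/n)$,

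$$\max_G|\mathbb P_nG-\mathbb EG|\le\Lambda^3n^{-1/2}.\tag{B.5}$$

**Lemma 2.** *On any one block, with probability $1-O(1/n)$, the following hold uniformly over $v\in\mathcal V$ and $\Omega$-Lipschitz $h$ with $|h|\le1$:*

$$\mathbb P_n(v^\top X)^4+\mathbb P_n(v^\top R)^4\le C,\qquad \mathbb P_n[\mathbb I_Lm'(U)^2(v^\top R)^2]\ge Q(v)-o(1),\tag{B.6}$$

$$\mathbb P_n[\mathbb I_Lh(U)]=\pi_n\mathbb E\,h(N)+o(1),\qquad \mathbb P_n[\mathbb I_L\,v^\top R\,h(U)]=o(1).\tag{B.7}$$

*Proof.* The population versions follow from Assumption 1, the definition of $Q$ and Lemma 1. By (B.5), the sampling errors in (B.6) are at most $C\Lambda^{11}n^{-1/2}=o(1)$.

For (B.7), all $|U_i|$ are at most $\Lambda$ with the required probability, and the population tail beyond $\Lambda$ is negligible. Replace $h$ by a step function on $[-\Lambda,\Lambda]$ with mesh $1/(\Lambda\Omega)$. This costs $O(1/\Lambda)$. Apply (B.5) to $\mathbb I_L$ and $\mathbb I_LR_j$ times the indicator of each of the $O(\Lambda^2\Omega)$ intervals. The total sampling error is at most

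$$C\Lambda^7\Omega n^{-1/2}\le Cn^{7/80-1/4}\log n=o(1).\qquad\square$$

In the next two lemmas, $\delta_n\le\delta\le\bar\delta_n$. The unit vector $b$ has at most $\Lambda$ nonzero coordinates, is independent of the two blocks in use, and satisfies $|b-\beta|_2\le r_\delta$. All $o(1)$ terms are uniform in $b$ and $\delta$. By (B.6),

$$\{\mathbb P_n(U-W)^4\}^{1/4}\le Cr_\delta\le C\delta^{15/8}.\tag{B.8}$$

**Lemma 3** (Curvature)**.** *Suppose the event of Lemma 2 holds for both blocks. Then, uniformly over $v\in\mathcal V$ and functions $h$ that are polynomials of degree at most $q$ on each bin,*

$$\mathbb P_n\big[\mathbb I_{\mathcal K}(W)\{m'(W)v^\top X-h(W)\}^2\big]\ge Q(v)-o(1).$$

*Proof. Step 1: test functions of $W$.* Let $\mathcal H$ consist of the functions that are bounded by one and $1/\delta$-Lipschitz within each bin. We claim that (B.7) holds with $k(W)$ in place of $h(U)$, uniformly over $k\in\mathcal H$.

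Fix $\theta\in(0,1)$. Let $\chi(u)$ be the distance from $u$ to the nearest bin endpoint, divided by $\theta\delta$ and capped at one. Both $\chi$ and $k\chi$ are $2/(\theta\delta)$-Lipschitz on the line. Since $\Omega\delta\ge\sqrt{\log n}$, (B.7) applies to them. By (B.8), replacing $U$ by $W$ costs $O(\delta^{7/8}/\theta)$.

In particular, $\mathbb P_n[\mathbb I_L(1-\chi(W))]\le C\theta+o(1)$. By the Cauchy–Schwarz inequality, removing the factor $\chi$ costs at most $C\sqrt\theta+o(1)$. As $\theta$ is arbitrary, the claim follows.

*Step 2: most bins are retained.* Put

$$\Gamma_I=\mathbb P_n[\mathbb I_L\mathbf p_I(W)\mathbf p_I(W)^\top],\qquad \bar\Gamma_I=\pi_n\mathbb E[\mathbf p_I(N)\mathbf p_I(N)^\top].$$

Apply Step 1 to each matrix entry, choosing a sign on each bin. This gives $\sum_I\|\Gamma_I-\bar\Gamma_I\|_{\rm op}=o(1)$.

Fix $T>1$. For $I\subset[-T,T]$ we have $\bar\Gamma_I\succeq2c_T\delta\,\mathbf I$ with $c_T>0$. Call such a bin *regular* if $\Gamma_I\succeq c_T\delta\,\mathbf I$ in both blocks. The other bins in $[-T,T]$ have total length $o(1)$. Regular bins are retained, because the full Gram matrix dominates $\Gamma_I$.

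*Step 3: the projection removes little.* We may take $h$ to be the minimizer, so that $\mathbb P_n[\mathbb I_{\mathcal K}(W)h(W)^2]\le C$. On a regular bin,

$$\delta\sup_Ih^2\le C_T\,\mathbb P_n[\mathbb I_I(W)h(W)^2].$$

Hence, for a large constant $M_T$, the regular bins with $\sup_I|h|>M_T$ have total length at most $1/T$. Let $\mathcal G$ be the union of the other regular bins. Step 1 gives

$$\mathbb P_n[\mathbb I_L\mathbb I\{W\notin\mathcal G\}]\le C/T+o(1).\tag{B.9}$$

With $k(u)=m'(u)(v^\top\mu+u\,v^\top\nu)-h(u)$, we have

$$m'(W)v^\top X-h(W)=m'(W)v^\top R+k(W)+m'(W)\,v^\top\nu\,(U-W).$$

The last term has empirical norm $o(1)$. A polynomial of degree $q$ bounded by $M_T$ on a bin is $CM_T/\delta$-Lipschitz there, so $\mathbb I_{\mathcal G}m'k\in C_T\mathcal H$. By Step 1, the first two terms have empirical inner product $o(1)$ on $L\cap\{W\in\mathcal G\}$. Restricting the average in the lemma to this event bounds it below by

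$$\mathbb P_n[\mathbb I_L\mathbb I_{\mathcal G}(W)m'(W)^2(v^\top R)^2]-o(1)\ge Q(v)-C/\sqrt T-o(1).$$

The last inequality uses (B.6), (B.8) and (B.9). Since $T$ is arbitrary, the lemma follows. □

**Lemma 4** (Linearization)**.** *Let $d^*=\beta-(b^\top\beta)b$. With probability $1-O(1/n)$, the retained observations of the second block satisfy*

$$Y=h_0(W)+\hat w(W)X^\top d^*+\varrho+\varepsilon,\qquad\|\varrho\|_n\le C\delta^\alpha.$$

*Here $h_0$ is a polynomial of degree at most $q$ on each bin, and $\varrho=0$ when $W\notin\mathcal K$. Moreover, $|\hat w|\le C$ on $\mathcal K$, and $Q(v)-o(1)\le v^\top\hat\Psi v\le C$ for all $v\in\mathcal V$.*

*Proof.* Let $h_0$ be the Taylor polynomial of $m$ at the left end of each bin. Then $|m-h_0|\le C\delta^\alpha$ and $|m'-h_0'|\le C\delta$. In the first block, (B.8) gives $\|m(U)-h_0(W)\|_n\le C\delta^{15/8}$.

Condition on the covariates and take a union bound over the at most $n$ occupied bins. The projection of $\varepsilon$ onto the polynomials of any one bin then has empirical norm at most $Cn^{-1/2}\log^{3/2}n\le\delta^{15/8}$. By the retention rule, the fitted coefficients on a retained bin differ from those of $h_0$ by at most $C\delta^{15/8-9/16}$. Differentiation costs a factor $C/\delta$, so

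$$\sup_{\mathcal K}|\hat w-m'|\le C\delta^{5/16}.\tag{B.10}$$

In the second block, expand $m(U)$ around $W$ and use $U-W=X^\top d^*-|b-\beta|_2^2W/2$. By (B.6), (B.8) and (B.10),

$$\|\varrho\|_n\le C\big(\delta^\alpha+\delta^{5/16}r_\delta+r_\delta^2\big)\le C\delta^\alpha.$$

Finally, $v^\top\hat\Psi v$ is the minimum over binwise polynomials $h$ of $\mathbb P_n[\mathbb I_{\mathcal K}(W)\{\hat w(W)v^\top X-h(W)\}^2]$. Its bounds follow from (B.6), (B.10) and Lemma 3. □

## Appendix C: Technical Proofs Related to Results in Section 3.2

**Proposition 1.** *Assumption 4 implies Assumption 1 with a larger $K$, and $\operatorname{Var}\log f(X_S)\le Cs$. Suppose in addition that Assumption 2 holds, $\beta\in\mathcal B_n$, $\liminf\mathbb P(L_-)>0$ and $\mathbb P(L_+\setminus L_-)\to0$. Then Assumption 3 holds with a larger $K$.*

*Proof. Step 1: Assumption 1.* Since $\Sigma\preceq K\mathbf I$, Theorem 1 of Chen et al. (2015) gives

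$$\mathbb E\prod_j\phi_j(Z_j)\le\prod_j\{\mathbb E\phi_j(Z_j)^K\}^{1/K}\qquad\text{for all }\phi_j\ge0 .$$

Taking $\phi_j=e^{v_jg_j}$ shows that $X$ is a sub-Gaussian vector. Taking $\phi_j=\exp\{t(g_j^2-\mathbb EX_j^2)\}$ for $j\in S$ gives part (iii).

Write $Z=Z^\circ+G/\sqrt K$, with $G$ standard normal and independent of the Gaussian vector $Z^\circ$. Given $Z^\circ$, the $X_j$ are independent, with variances $w_j$ that depend only on $Z_j^\circ$. The squared maximal correlation of $Z_j$ and $Z_j^\circ$ is $1-1/K$, so $\mathbb Ew_j\ge K^{-2}$. Hence $\operatorname{Var}(v^\top X)\ge K^{-2}|v|_2^2$.

*Step 2: the variance of $\log f$.* Every square integrable function $F$ of $Z$ satisfies

$$\operatorname{Var}F\le K^2\sum_j\mathbb E\operatorname{Var}(F\mid Z_{-j}).$$

To see this, let $P_j$ be the orthogonal projection onto $(\Sigma^{-1}Z)_j$ in the space of linear functions of $Z$. On the $k$th Wiener chaos, $k\ge1$, conditioning on $Z_{-j}$ acts as $(\mathbf I-P_j)^{\otimes k}\preceq(\mathbf I-P_j)\otimes\mathbf I^{\otimes(k-1)}$. The sum $\sum_jP_j$ has the spectrum of the correlation matrix of $\Sigma^{-1}Z$, so it dominates $K^{-2}\mathbf I$. Summing over $j$ and $k$ proves the inequality.

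For $j\in S$, $\log f(X_S)$ is a function of $Z_{-j}$ plus $\log f(X_j\mid X_{S\setminus\{j\}})$. The latter has bounded second moment, because $X_j$ takes boundedly many values. For $j\notin S$, $\log f(X_S)$ is a function of $Z_{-j}$. Thus $\operatorname{Var}\log f(X_S)\le Cs$.

*Step 3: resampling.* Let a superscript $(j)$ mean that $Z_j$ has been redrawn from its law given $Z_{-j}$. This preserves the law of $X$. By Step 2, it changes $\log f(X_S)$ by $O_p(1)$, while $\log\lambda_n\to\infty$. Under the additional hypotheses we therefore have, uniformly in $j$,

$$\mathbb P\big(\mathbb I_{L_-}\ne\mathbb I_{L_-}^{(j)}\big)\to0,\qquad |U-U^{(j)}|\le Cs^{-1/4}.\tag{C.1}$$

*Step 4: Assumption 3.* Lemma 1 gives $\mathbb E[m'(U)\mid L_-]=\mathbb E\,m'(U)+o(1)$. Hence the event $E=L_-\cap\{m'(U)\ge1/(2K)\}$ has probability at least some $c_1>0$. Let $(v_0,v)$ be a unit vector and $\Xi=v_0+v^\top X$. We must bound $\mathbb E[\mathbb I_{L_-}m'(U)^2\Xi^2]$ away from zero. There are three cases.

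First, suppose that $|v|_2\le c_2$ for a sufficiently small constant $c_2$. Chebyshev's inequality gives $\mathbb P(|\Xi|\le1/2)\le c_1/2$, which suffices.

Second, suppose that $|v|_2>c_2$ and $|v|_\infty\le\theta$. The conditional variance $\sum_jv_j^2w_j$ has mean at least $c_2^2/K^2$. Its variance is at most $C\sum_jv_j^4\le C\theta^2$. This follows from the Hermite expansion, because entrywise powers of a correlation matrix have no larger operator norm than the matrix itself. Also $\sum_j|v_j|^3\mathbb E|X_j|^3\le C\theta$. The Berry–Esseen theorem, applied given $Z^\circ$, yields $\mathbb P(|\Xi|\le\theta)\le C\theta$. Fix $\theta$ so that this is at most $c_1/2$.

Third, suppose that $|v_j|>\theta$ for some $j$. For a large constant $T$, the variance and tail bounds on $X_j$ give $g_j(T)-g_j(-T)\ge c$. Enlarge $T$ so that $|\mathbb E[Z_j\mid Z_{-j}]|\le T$ with probability at least $1-c_1/2$. Since $\operatorname{Var}(Z_j\mid Z_{-j})\ge1/K$, on that event the redrawn coordinate falls above $T$, and below $-T$, each with conditional probability at least $c$. Hence, with probability at least $c$, the event $E$ occurs and $|\Xi-\Xi^{(j)}|\ge c\theta$.

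By (C.1), apart from an event of probability $o(1)$, both $X$ and $X^{(j)}$ then lie in $L_-\cap\{m'(U)\ge1/(4K)\}$. At least one of $|\Xi|$ and $|\Xi^{(j)}|$ is then at least $c\theta/2$. Since $X$ and $X^{(j)}$ have the same law, the required bound follows. □
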